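# Energy Minimization in DAG Scheduling on a Fixed Number of Cores: From $2^{\alpha-1}$ to $(3/2)^{\alpha-1}$ for Weights of Bounded Relative Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task graph must be executed without preemption on $m$ cores before a global deadline, using as little energy as possible. A core at speed $s$ draws power $s^\alpha$. Simon, Falk, Megow and Teich gave a $2^{\alpha-1}$-approximation for instances whose optimal solution uses speeds at most $s_{\max}/2$, and the best known ratio is $(2-1/m)^{\alpha-1}$.

Let $c_m=\frac32-\frac1{2m}$. For fixed $m$, and for task weights whose standard deviation is at most a constant times their mean, we give a polynomial-time $(c_m+\varepsilon)^{\alpha-1}$-approximation on arbitrary graphs. It requires an optimal solution with speeds at most $s_{\max}/(c_m+\varepsilon)$. For equal weights, $c_m$ can be replaced by $1$. Both results extend to discrete speeds, with the usual rounding factor. For arbitrary $m$ and arbitrary weights we do not improve the ratio. There we show, for continuous speeds and at the price of a larger ratio, that the assumption on the optimal solution can be replaced by a condition that is easy to test.

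## 1 Introduction

The cores of a multiprocessor system-on-chip (MPSoC) save energy by running slowly. For an application given by a task graph and a deadline, the scheduler must therefore decide where, when and how fast each task runs.

Speed scaling was introduced as an algorithmic problem by Yao et al. [15]. Aupy et al. [1] treat task graphs whose mapping to cores is given. When the mapping must be computed too, Pruhs et al. [12] obtained a polylogarithmic ratio for the makespan under an energy budget, and Bampis et al. [2] improved it to $2-1/m$. Simon et al. [13] transferred this method to energy minimization under a deadline. Assuming that the optimal solution uses at most half the maximum speed, they prove a ratio of $2^{\alpha-1}$ for continuous speeds. For discrete speeds they prove $(2r)^{\alpha-1}$, where $r$ is the largest ratio between consecutive speeds. The analysis of [2] replaces $2$ by $2-1/m$, and we know of no better published bound.

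The constant $2-1/m$ comes from Graham's list scheduling [5]. When $m$ is part of the input, approximating the makespan within any constant below $2$ is NP-hard under a variant of the Unique Games Conjecture, even for unit tasks [14]. An MPSoC, however, has a fixed number of cores. For fixed $m$ and unit tasks at one speed, approximation schemes with superpolynomial running times were given in [8, 9, 4], and exact polynomial-time algorithms were found recently [11, 6]. Kulkarni et al. [7] handle arbitrary lengths with preemption and leave the non-preemptive case open. None of these algorithms selects speeds. This leads to two questions.

- **Can the base $2-1/m$ be lowered when the number of cores is fixed?**
- **How much spare speed does an approximation guarantee need?** In the experiments of [13], tight deadlines left the discrete approximation algorithm without a solution on four of five embedded benchmarks.

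Our main result lowers the base to $c_m+\varepsilon$, where $c_m=\frac32-\frac1{2m}$, and relaxes the speed assumption by the same amount (Theorems 1 and 4). It holds for every task graph, provided that $m$ is fixed and the weights have bounded relative variance. The latter is true, for example, if no task exceeds the average weight by more than a constant factor. For $\alpha=3$ and continuous speeds, the ratios are approximately as follows.

| | $m=2$ | $m=4$ | $m=8$ | any fixed $m$ |
|---|---|---|---|---|
| Known [2, 13] | 2.25 | 3.06 | 3.52 | 4 |
| Bounded relative variance | 1.56 | 1.89 | 2.07 | 2.25 |
| Equal weights | $1+\varepsilon$ | $1+\varepsilon$ | $1+\varepsilon$ | $1+\varepsilon$ |

The running time is a polynomial of very large degree, so this result is theoretical and we report no experiments. A second, much simpler algorithm applies to all $m$ and all weights (Theorem 3). It makes no assumption on the speeds of the optimal solution. Its ratio is below $3^{\alpha-1}$ whenever the deadline can be met at speed $s_{\max}/2$.

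We use several earlier ideas. Fixing some tasks, deriving time windows for the others, and inserting those by earliest deadline with a few rejections goes back to Levey and Rothvoss [8]; see also [9, 4]. Dynamic programming over task sets with short descriptions appears in [10, 11, 6]. Splitting a schedule at its task of lowest priority is familiar from Baptiste's work [3]. We add two ingredients. The first regroups tasks of different lengths while keeping all descriptions of constant size and independent of the unknown speeds (Lemma 2). The second schedules each group without preemption, losing a factor $c_m$ up to an additive term (Lemma 3).

## 2 Formal problem definition and notation

There are $m\ge2$ cores and a set $V=\{1,\dots,n\}$ of tasks, numbered in topological order. We write $i\prec j$ if the task graph has a path from $i$ to $j$, in which case $j$ cannot start before $i$ ends. Subsets of $V$ inherit this order. For $X\subseteq V$, let ${\uparrow}X$ be $X$ together with all its successors, and let ${\downarrow}X$ be $X$ together with all its predecessors. A sequence of disjoint sets *respects* $\prec$ if no task of a later set precedes a task of an earlier one.

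Task $j$ has weight $w_j>0$. (Tasks of weight zero can be deleted once $\prec$ is computed.) It runs without interruption on one core at one eligible speed $s_j$, takes time $w_j/s_j$, and uses energy $w_js_j^{\alpha-1}$, where $\alpha>1$ is a constant. The eligible speeds form an interval $[s_{\min},s_{\max}]$ in the *continuous model* and a finite set with maximum $s_{\max}$ in the *discrete model*. We seek a schedule of makespan at most $D$ with minimum energy, and denote this energy by $\mathit{OPT}$.

Let $W=\sum_jw_j$ and
$$\Delta=\frac{n\sum_jw_j^2}{W^2}.$$
Thus $\Delta-1$ is the variance of the weights divided by their squared mean. Note that $\Delta\le w_{\max}/(W/n)\le w_{\max}/w_{\min}$.

For a vector $x$ of durations, let $x(X)=\sum_{j\in X}x_j$, and let $L(x)$ be the largest total duration of a chain. We use two standard facts.

**(F1)** List scheduling on $\mu$ cores has makespan at most $x(V)/\mu+(1-1/\mu)L(x)$ [5].

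**(F2)** Suppose that the durations in a schedule are changed and that the increases sum to at most $y$. Keep the sequence of tasks on each core and start every task as early as possible. The makespan is then the length of a longest path, so it grows by at most $y$. If the durations are integers, so are the start times.

## 3 Continuous speeds

This section contains two algorithms: a dynamic program **DP-sched** for fixed $m$ and bounded $\Delta$, and an algorithm **CAP-sched**, based on a convex program, for arbitrary $m$ and $\Delta$.

### 3.1 DP-sched

Let $c=1$ if all weights are equal, and $c=c_m=\frac32-\frac1{2m}$ otherwise.

**Theorem 1.** *Fix $m$, $\varepsilon\in(0,1]$ and an upper bound on $\Delta$. In the continuous model, DP-sched yields a polynomial-time $(c+\varepsilon)^{\alpha-1}$-approximation if some optimal solution uses speeds at most $s_{\max}/(c+\varepsilon)$.*

Taking $\varepsilon=1/(2m)$ gives ratio at most $(3/2)^{\alpha-1}$ when the optimal speeds are at most $2s_{\max}/3$. Theorem 1 follows from a statement that is valid in both speed models.

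**Theorem 2.** *Let $\varepsilon\in(0,1]$, and suppose that some schedule has makespan at most $D/(c+\varepsilon)$ and energy $E$. Then DP-sched returns a schedule with makespan at most $D$ and energy at most $(1+\varepsilon)E$. On an input of size $|\mathcal I|$, it runs in time $|\mathcal I|^{\mathrm{poly}(m,\Delta,1/\varepsilon)}$.*

With a single eligible speed, Theorem 2 approximates the makespan. Under the assumptions of [14], its running time therefore cannot be made polynomial in $m$.

#### The algorithm

We use the following constants. All of them, and their inverses, are bounded by polynomials in $m$, $\Delta$ and $1/\varepsilon$.
$$k=\lceil16/\varepsilon\rceil,\qquad \Gamma=\lceil2mk\Delta\rceil,\qquad p=2mk^2\Gamma,\qquad \ell=kp,$$
$$b=m(\ell+p),\qquad \eta=\frac1{7bp},\qquad \delta=\frac{\eta^3}9,\qquad K=\frac{2b}{\delta^2}+2b.$$
Let $D'=D/(c+\varepsilon)$, $u=D'/(kn)$ and $H=\lfloor(ck+12)n\rfloor$. Let $s^\circ$ be the least eligible speed that is at least $W/(2mD')$. It exists under the hypothesis of Theorem 2.

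*Discretizing time.* Call task $j$ *heavy* if $w_j>\Gamma W/n$, and *light* otherwise. Each task will receive a length $x\in\{1,\dots,p\}$, in units of $u$, at a cost $e_j(x)$.

- For a light task, $e_j(x)=w_js^{\alpha-1}$, where $s$ is the least eligible speed with $s\ge w_j/(xu)$. The cost is infinite if there is no such speed.
- A heavy task is only a placeholder at this stage, and $e_j(x)=0$.

An *integral schedule* of a set of tasks is a feasible schedule with such lengths and with integer start times.

*Dynamic program.* Let $\mathcal F$ be the family of all sets
$$\Big(\big(Q\cup(Q'\cap\{1,\dots,i\})\big)\cap Y\Big)\setminus(B\cup Y'),\tag{1}$$
where $0\le i\le n$ and $|B|\le K$. Each of $Q,Q'$ is either $V$ or a set ${\downarrow}X$ with $|X|\le K$. Each of $Y,Y'$ is either $V$ or a set ${\uparrow}X$ with $|X|\le K$. The family contains $\emptyset$ and $V$, and it has $(n+1)^{O(K)}$ members.

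For $|B|\le K$, let $M_0(B,h)$ be the least cost of an integral schedule of $B$ with makespan at most $h$. We compute it by enumeration. For $X\in\mathcal F$ and integers $0\le h\le H$, set $M(\emptyset,h)=0$ and otherwise
$$M(X,h)=\min\ M(X_1,h_1)+M_0(B,h_2)+M(X_2,h_3).$$
The minimum ranges over nonnegative integers with $h_1+h_2+h_3\le h$, and over partitions $(X_1,B,X_2)$ of $X$ that respect $\prec$, with $X_1,X_2\in\mathcal F$ and $1\le|B|\le K$. By concatenation, every finite entry corresponds to an integral schedule of $X$ with makespan at most $h$.

*Output.* Take the schedule for $M(V,H)$. Run each light task at the speed that defines its cost, run each heavy task at speed $s^\circ$, and apply (F2).

The algorithm has the running time stated in Theorem 2. If costs are irrational, we use rational upper bounds within a factor $1+1/k$.

To describe what the dynamic program can find, consider a sequence of disjoint nonempty sets of at most $K$ tasks each, called *blocks*. We define *searchable* sequences recursively. The empty sequence is searchable. A nonempty sequence is searchable if its union lies in $\mathcal F$ and, for one of its blocks, the subsequences before and after that block are searchable. Induction gives the following property.

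**(DP)** If a searchable sequence partitions $V$ and respects $\prec$, and its blocks have integral schedules whose makespans sum to at most $H$, then $M(V,H)$ is at most their total cost.

#### The loss from discretization

**Lemma 1.** *Under the hypothesis of Theorem 2:*

1. *At speed $s^\circ$, the heavy tasks need total time at most $nu$ and total energy at most $E/k$.*
2. *There is an integral schedule of $V$ with makespan at most $(k+1)n$ and cost at most $(1+1/k)E$.*

*Proof.* In the given schedule, tasks slower than $s^\circ$ have speed below $W/(2mD')$. Their total duration is at most $mD'$, so their total weight is at most $W/2$. Hence
$$E\ge\tfrac12W(s^\circ)^{\alpha-1}.\tag{2}$$
The heavy tasks have total weight at most $\frac{n}{\Gamma W}\sum_jw_j^2=\Delta W/\Gamma\le W/(2mk)$. At speed $s^\circ$ they take time at most $D'/k=nu$, and (2) bounds their energy by $E/k$.

At most $mD'/(pu)=n/(2k\Gamma)$ light tasks last longer than $pu$. Their total weight is at most $W/(2k)$. Run them at speed $s^\circ$. Each then lasts at most $2m\Gamma D'/n\le pu$, and by (2) they use energy at most $E/k$ in total.

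Now round all light durations up to multiples of $u$, and give every heavy task duration $u$. The cost of a light task is at most its current energy. No duration has grown by more than $u$, so (F2) gives makespan at most $D'+nu=(k+1)nu$. ∎

#### Regrouping the tasks

We will cut the schedule of Lemma 1 into short time frames. The resulting sequence need not be searchable. The next lemma repairs this. Apart from a few rejected tasks, every task that moves is unrelated to the other tasks of its new frame.

**Lemma 2.** *Let $(V_1,\dots,V_N)$ be a partition of $V$ that respects $\prec$, with empty parts allowed. Let $z_j\in\{1,\dots,p\}$ be sizes with $z(V_t)\le b$ for all $t$. Then $V$ has a searchable partition that respects $\prec$ and whose blocks are:*

- *singletons, of total size at most $N/p$, and*
- *the nonempty sets among $B_1,\dots,B_N$.*

*Here $B_t$ is a disjoint union $P_t\cup A_t$ with $P_t\subseteq V_t$, each task of $A_t$ is incomparable with every other task of $B_t$, and $z(B_t)\le z(V_t)+\max_jz_j-1$.*

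*Proof.* Write $f_j=t$ for $j\in V_t$. The construction is used only in the analysis.

**Part 1: pinning tasks.** We grow a set $P$ of *pinned* tasks, starting from $P=\emptyset$. The other tasks are *free*. The *window* of a task $j$ is $[a_j,d_j]$, where
$$a_j=\max\big(\{0\}\cup\{f_i:i\in P,\ i\preceq j\}\big),\qquad d_j=\min\big(\{N+1\}\cup\{f_i:i\in P,\ j\preceq i\}\big).$$
We have $a_j\le f_j\le d_j$, with equalities for pinned tasks. Both $a_j$ and $d_j$ are nondecreasing along $\prec$. For $1\le t\le N$, let
$$R_t=\{j:a_j\ge t\},\qquad Q_t=\{j:d_j\le t\}.$$

An integer interval $I\subseteq\{0,\dots,N+1\}$ is *tight* if some chain of more than $\delta|I|$ free tasks has all its windows inside $I$. Let $U$ be the union of the tight intervals.

While $|U|>\delta N$, perform the following round. Choose pairwise disjoint tight intervals that cover at least half of $U$. To obtain them, sort an inclusion-minimal cover of $U$ by tight intervals, and take either its odd or its even members. Pin one witnessing chain for each chosen interval, and update the windows. A round pins more than $\delta^2N/2$ tasks and $n\le bN$, so there are at most $2b/\delta^2$ rounds.

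Consider the effect of one round on $R_t$.

- A chain whose interval lies to the right of $t$ already belongs to $R_t$, together with its successors.
- A chain whose interval lies to the left of $t$ has no task with $f_j\ge t$ and adds nothing.
- At most one chosen interval contains $t$. Its chain adds ${\uparrow}\{j\}$, where $j$ is its first task with $f_j\ge t$, if there is one.

The argument for $Q_t$ is symmetric. After the last round, therefore,
$$R_t={\uparrow}X_t\quad\text{and}\quad Q_t={\downarrow}X'_t\qquad\text{with }|X_t|,|X'_t|\le2b/\delta^2.\tag{3}$$

Finally, pin every free task with $a_j=d_j$. This changes no window and does not enlarge $U$. From now on, $|U|\le\delta N$, and $a_j<d_j$ for every free task. Let $P_t=P\cap V_t$ and $F_t=z(V_t\setminus P)$, and put $F_0=F_{N+1}=0$.

**Part 2: forming the blocks.** Rank all tasks by increasing $d_j$, breaking ties by task number. This ranking extends $\prec$. In step $t=1,\dots,N+1$, do the following.

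(a) *Reject* every unplaced free task with $d_j=t$. Append these tasks as singleton blocks, in order of rank.

(b) If $t\le N$, call an unplaced free task *available* if $a_j<t$ and all its free predecessors have already been appended. Select available tasks in order of rank until their total size is at least $F_t$ or none is left. Let $A_t$ be the selected set, which is empty if $F_t=0$. Append $B_t=P_t\cup A_t$ unless it is empty.

The bound on $z(B_t)$ follows from the stopping rule. In particular, $|B_t|\le2b$.

Let $i\prec j$. If both tasks are pinned, then $f_i\le f_j$. In all other cases, $i$ lies in a strictly earlier block than $j$:

- If only $i$ is pinned, then $j$ is placed in a step later than $a_j\ge f_i$.
- If only $j$ is pinned, then $i$ is placed no later than (a) of step $d_i\le f_j$.
- If both are free and $j$ is selected, then $i$ was appended earlier, as $j$ was available.
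- If both are free and $j$ is rejected, then $i$ comes earlier because $d_i\le d_j$ and rejections follow the ranking.

So the sequence respects $\prec$, and the incomparability claim holds.

**Part 3: the sequence is searchable.** For a block $B$ created in step $t$, let $\mathrm{top}(B)$ be the largest rank in $B$. Let $Y_B=R_t\cup{\uparrow}B$, with $R_{N+1}=\emptyset$. By (3), $Y_B={\uparrow}X$ for some $X$ with $|X|\le K$. We claim:

(i) every task of $Y_B$ lies in $B$ or in a later block;

(ii) every task $j$ in a later block with rank below $\mathrm{top}(B)$ lies in $Y_B$.

For (i), a pinned task of $R_t$ lies in some $B_{t'}$ with $t'\ge t$, and a free task of $R_t$ is placed after step $t$. Successors of $B$ are not placed before $B$.

For (ii), suppose that $j\notin R_t$. Then $j$ is free and $a_j<t$. A rejected task has the smallest rank among the unplaced free tasks, so $B$ is not a rejected singleton, and hence $B=B_t$. As $j$ is still unplaced after step $t$, we have $d_j>t$. The tasks of $P_t$ thus rank below $j$, so the task of rank $\mathrm{top}(B)$ belongs to $A_t$. Among the free tasks $i\preceq j$ that are unplaced when (b) begins, take a minimal one. It is available and ranks below a selected task, so it is selected too. Hence $j\in{\uparrow}B$.

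Now consider a nonempty run of consecutive blocks whose largest rank is $\theta$. Suppose that its left neighbor $B$ and its right neighbor $B'$, where they exist, satisfy $\mathrm{top}(B)>\theta$ and $\mathrm{top}(B')>\theta$. By (i) and (ii), the union of the run is
$$\big(\{j:\mathrm{rank}(j)\le\theta\}\cap Y_B\big)\setminus(B\cup Y_{B'}).$$
If there is no left neighbor, use $B=\emptyset$ and $Y_B=V$. If there is no right neighbor, use $Y_{B'}=\emptyset$.

Let $i$ be the task of rank $\theta$. The tasks of rank at most $\theta$ form the set $Q_{d_i-1}\cup(Q_{d_i}\cap\{1,\dots,i\})$, where $Q_0=\emptyset$ and $Q_{N+1}=V$. By (3), the union of the run has the form (1).

Removing the block that contains $i$ leaves two runs, each of which is empty or satisfies the same condition on its neighbors. By induction, every such run is searchable. This includes the whole sequence.

**Part 4: few tasks are rejected.** Fix a step $d$ in which a task is rejected. For $0\le t\le d$, let $J_t$ be the set of free tasks with $d_j\le d$ that are not placed before step $t$. These sets are nonempty and shrink as $t$ grows. Let $\rho(t)=\min_{j\in J_t}a_j$, and let $\sigma$ be the largest $t\le d$ with
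$$t-\rho(t)\le\eta(d-t).$$
This inequality holds for $t=0$ and fails for $t=d$, so $\lambda:=d-\sigma\ge1$.

The interval $I=[\min\{\sigma,\rho(\sigma)\},d]$ has at most $(1+\eta)\lambda+1\le3\lambda$ elements. It contains the window of every $j\in J_\sigma$, and hence contains $f_j$. Therefore
$$z(J_\sigma)\le\sum_{t\in I}F_t.\tag{4}$$
Let $Z$ be the total size rejected in steps $\sigma+1,\dots,d$. All these tasks belong to $J_\sigma$.

*Suppose that $I$ is tight.* Then $Z\le3b\lambda$ by (4), and $\{\sigma+1,\dots,d\}\subseteq U$.

*Suppose that $I$ is not tight.* Then every chain in $J_\sigma$ has at most $h:=3\delta\lambda$ tasks. In particular, $h\ge1$. Call a step $t$ with $\sigma<t<d$ *slack* if the tasks of $A_t$ with $d_j\le d$ have total size below $F_t$. In a slack step, every available task with $d_j\le d$ is selected.

Let $t_1<\dots<t_q\le d-\eta\lambda$ be slack steps with $t_q-t_1\le\eta^2\lambda$. We show that $q\le h$. By the maximality of $\sigma$, some $j_q\in J_{t_q}$ satisfies
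$$a_{j_q}<t_q-\eta(d-t_q)\le t_q-\eta^2\lambda\le t_1.$$
For $i=q-1,\dots,1$, let $j_i$ be minimal among the free tasks $j\preceq j_{i+1}$ that are unplaced when (b) of step $t_i$ begins. Then $a_{j_i}<t_1$ and $d_{j_i}\le d$, so $j_i$ is available and is selected in step $t_i$. Thus $j_i\in J_{t_i}$ and $j_i\ne j_{i+1}$. We obtain a chain $j_1\prec\dots\prec j_q$ in $J_\sigma$, so $q\le h$.

Divide the real interval $(\sigma,d]$ into $\eta^{-2}$ equal parts. Each part contains at most $h$ slack steps $t\le d-\eta\lambda$, and at most $\eta\lambda$ slack steps come later. So there are at most $\eta\lambda+h\eta^{-2}$ slack steps.

Every other step $t$ strictly between $\sigma$ and $d$ selects tasks of $J_\sigma$ of total size at least $F_t$. At most $\eta\lambda+2$ elements of $I$ are not strictly between $\sigma$ and $d$. From (4), $F_t\le b$ and $h\ge1$, we get
$$Z\le b\,(2\eta\lambda+2+h\eta^{-2})\le b\,(2\eta\lambda+3h\eta^{-2})=3b\eta\lambda.$$

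Apply this argument to the last step with a rejection, then to the last such step that is at most $\sigma$, and so on. The resulting intervals $(\sigma,d]$ are disjoint and cover all rejections. The total rejected size is therefore at most
$$3b|U|+3b\eta(N+1)\le7b\eta N=N/p.\qquad∎$$

#### Scheduling one block

The tasks of $A_t$ need not fit into the idle periods that $P_t$ leaves in the original schedule. We make room for them by confining $P_t$, for part of the time, to about one third of the cores.

**Lemma 3.** *Let $P$ and $A$ be disjoint sets of tasks with durations $0<x_j\le p$. Suppose that $P$ has a schedule of makespan at most $T$, that each task of $A$ is incomparable with every other task of $P\cup A$, and that $x(P\cup A)\le mT$. Then $P\cup A$ has a schedule with the same durations and makespan at most $c_mT+4p$.*

*Proof.* If $x(P)\le T$, run $P$ on one core and append each task of $A$ to the core that finishes first. Each task of $A$ starts by time $T$, which suffices.

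Otherwise write $x(P)=(1+y)T$ with $0<y\le m-1$, so that $x(A)\le(m-1-y)T$. Let $\mu$ be the integer nearest to $m/3$. Then $1\le\mu\le m/2$ and $|3\mu-m|\le1$. Put
$$\tau=1+\frac y\mu,\qquad q=\frac{m-1-y}{(m-\mu)\tau}.$$

*Case $q\ge1$.* By (F1), $P$ can be scheduled on $\mu$ cores within time $\tau T$. Regard these cores as busy until $\tau T$, and append each task of $A$ to the core that finishes first. Each of these tasks starts by time
$$\frac{\mu\tau T+x(A)}m\le\frac{m+\mu-1}m\,T\le c_mT.$$
Moreover, $q\ge1$ is equivalent to $\tau\le(m+\mu-1)/m$. So the makespan is at most $c_mT+p$.

*Case $q<1$.* View $[0,T)$ as a circle. A uniformly random arc of length $qT$ contains a given start time with probability $q$. Hence there is such an arc for which the tasks of $P$ starting in it have total duration at most $q\,x(P)$.

The ends of the arc cut $[0,T)$ into intervals, at most two inside the arc and at most two outside. Group the tasks of $P$ by the interval in which they start, and execute the groups one after another in time order. This respects $\prec$. In the given schedule, the group of an interval of length $\lambda$ spans at most $\lambda+p$ time, so its longest chain is at most $\lambda+p$.

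The groups outside the arc keep their schedules and take total time at most $(1-q)T+2p$. The groups inside the arc are list scheduled on $\mu$ cores. By (F1), they take total time at most
$$\frac{q\,x(P)}\mu+\Big(1-\frac1\mu\Big)qT+2p=q\tau T+2p.$$
Allot exactly this much time to them. The other $m-\mu$ cores then offer at most $2(m-\mu)$ idle gaps, of total length
$$(m-\mu)(q\tau T+2p)\ge x(A)+2(m-\mu)p.$$
Fill each gap with tasks of $A$ until the next task does not fit. This leaves less than $p$ unused in each closed gap, so all of $A$ is placed.

The makespan is at most $(1+q(\tau-1))T+4p$. It remains to show that
$$q(\tau-1)=\frac{y(m-1-y)}{(m-\mu)(\mu+y)}\le g,\qquad\text{where }g=c_m-1=\frac{m-1}{2m}.$$
This is equivalent to $y^2-g(m+\mu)y+g\mu(m-\mu)\ge0$. The discriminant of this quadratic is
$$\frac g2\Big((3\mu-m)^2-\frac{(m+\mu)^2}m\Big),$$
which is negative because $|3\mu-m|\le1$. ∎

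#### Proofs of the theorems

*Proof of Theorem 2.* Let $S$ be the integral schedule of Lemma 1, with lengths $x_j$. We first show that $M(V,H)$ is at most the cost of $S$. If $n\le K$, this follows from (DP) with the single block $V$. So assume $n>K\ge\ell$.

Let $N=\lceil(k+1)n/\ell\rceil$, so that $N\ell\le(k+2)n$. Let $V_t$ be the set of tasks that $S$ starts in $[(t-1)\ell,t\ell)$. These tasks span at most $\ell+p$ time, so $x(V_t)\le b$.

If the weights are not all equal, apply Lemma 2 with $z=x$. Then $x(B_t)\le m(\ell+2p)$. Lemma 3 with $T=\ell+2p$, followed by (F2), gives each $B_t$ an integral schedule of makespan at most $c\ell+7p$. The singletons take total time at most $N$. Every task keeps its length, so the cost is unchanged.

If the weights are equal, no task is heavy and all the functions $e_j$ coincide. Apply Lemma 2 with all $z_j=1$, which gives $|A_t|\le|V_t\setminus P_t|$. Let each task of $A_t$ take over the core, start time and length of a distinct task of $V_t\setminus P_t$. By incomparability, this is a valid schedule of $B_t$, and it spans at most $\ell+p$ time. The number of unused lengths equals the number of singletons, so we give these lengths to the singletons. They take total time at most $p\cdot N/p=N$. Again the cost is unchanged.

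In both cases, the makespans of the blocks sum to at most
$$N(c\ell+8p)\le\Big(c+\frac8k\Big)(k+2)n\le(ck+12)n.$$
The sum is an integer, so it is at most $H$, and (DP) applies.

By Lemma 1 and (F2), the output has makespan at most $(H+n)u\le(c+13/k)D'\le D$. Allowing for the rational approximation of the costs, its energy is at most $(1+1/k)^2E+E/k\le(1+\varepsilon)E$. ∎

*Proof of Theorem 1.* Choose a rational $\varepsilon'\in(0,\varepsilon]$ with
$$(1+\varepsilon')(c+\varepsilon')^{\alpha-1}\le(c+\varepsilon)^{\alpha-1}.\tag{5}$$
Multiply all speeds of the assumed optimal solution by $c+\varepsilon'$. The speeds remain eligible, the makespan becomes at most $D/(c+\varepsilon')$, and the energy becomes $(c+\varepsilon')^{\alpha-1}\mathit{OPT}$. Theorem 2 with parameter $\varepsilon'$ completes the proof. ∎

### 3.2 CAP-sched

We now allow any number of cores and any weights. Let $\kappa=1-1/m$, and let $G(x)=x(V)/m+\kappa L(x)$ be the bound in (F1). Let $x^0_j=w_j/s_{\max}$ be the durations at full speed, and let $\gamma=L(x^0)/D$.

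**Theorem 3.** *In the continuous model, suppose that $G(x^0)\le D$. Then CAP-sched is a polynomial-time approximation algorithm with ratio*
$$\Big(1+\frac{\kappa}{1-\kappa\gamma}\Big)^{\alpha-1},$$
*up to the precision of the convex solver. If the deadline can be met with all tasks at speed $s_{\max}/2$, the hypothesis holds and the ratio is at most $\big(3-\frac4{m+1}\big)^{\alpha-1}$.*

The hypothesis can be tested in linear time and implies $\gamma\le1$. The optimal solution may use the full speed. The ratio tends to $(2-1/m)^{\alpha-1}$ as $\gamma\to0$.

The algorithm follows the method of [2, 13], and our contribution is its analysis under the speed limit. It minimizes $\sum_jE_j(x_j)$, where $E_j(x)=w_j^\alpha/x^{\alpha-1}$, subject to $G(x)\le D$ and $x_j^0\le x_j\le w_j/s_{\min}$. The constraints become linear after adding completion-time variables and a variable for $L(x)$. The algorithm then applies list scheduling, which meets the deadline by (F1).

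*Proof of Theorem 3.* Let $x$ be the optimal durations, so that $x\ge x^0$, $x(V)\le mD$ and $L(x)\le D$. Let $\lambda=(1-\kappa\gamma)/(1+\kappa-\kappa\gamma)$. We construct a feasible point of the convex program with energy at most $\lambda^{1-\alpha}\mathit{OPT}$, which is the claimed bound.

For $\nu\in[0,\lambda]$, let $y^\nu_j=\max\{x_j^0,\nu x_j\}$. These durations respect the speed limits. Since $y^\nu\le(1-\lambda)x^0+\lambda x$,
$$\kappa L(y^\nu)\le\kappa\big((1-\lambda)\gamma+\lambda\big)D=(1-\lambda)D.\tag{6}$$
Let $y=y^\nu$ for the largest $\nu\in[0,\lambda]$ with $G(y^\nu)\le D$. The value $\nu=0$ qualifies, so $y$ exists.

We have $y(V)\ge\lambda x(V)$. This is clear if $\nu=\lambda$. Otherwise $G(y)=D$ by continuity, and (6) gives $y(V)\ge\lambda mD$.

By convexity,
$$E_j(\lambda x_j)-E_j(y_j)\ \ge\ (\alpha-1)(w_j/y_j)^\alpha(y_j-\lambda x_j)\ \ge\ (\alpha-1)s_{\max}^\alpha(y_j-\lambda x_j).$$
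The second inequality holds because $w_j/y_j\le s_{\max}$, with equality whenever $y_j>\lambda x_j$. Summing over $j$ yields
$$\sum_jE_j(y_j)\le\sum_jE_j(\lambda x_j)=\lambda^{1-\alpha}\mathit{OPT}.$$

Finally, if the deadline can be met at speed $s_{\max}/2$, then $x^0(V)/m\le D/2$ and $\gamma\le1/2$. This gives the last claim. ∎

## 4 Discrete speeds

Let $r$ be the largest ratio between two consecutive eligible speeds. DP-sched chooses among the eligible speeds directly, so it needs no modification. As before, $c=1$ for equal weights and $c=c_m$ otherwise.

**Theorem 4.** *Fix $m$, $\varepsilon\in(0,1]$ and an upper bound on $\Delta$. In the discrete model, DP-sched yields a polynomial-time $((c+\varepsilon)r)^{\alpha-1}$-approximation if some optimal solution uses speeds at most $s_{\max}/(c+\varepsilon)$. If, in addition, all ratios between consecutive speeds are at least $c+\varepsilon$, it yields the ratio $(1+\varepsilon)r^{\alpha-1}$.*

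*Proof.* Take $\varepsilon'$ as in (5). Multiply each optimal speed by $c+\varepsilon'$ and round it up to an eligible speed. The resulting schedule has makespan at most $D/(c+\varepsilon')$ and energy at most $((c+\varepsilon')r)^{\alpha-1}\mathit{OPT}$. Theorem 2 and (5) give the first claim.

For the second claim, move each task of the optimal solution to the next higher speed. The makespan becomes at most $D/(c+\varepsilon)$ and the energy at most $r^{\alpha-1}\mathit{OPT}$. Apply Theorem 2 with parameter $\varepsilon$. ∎

In the second case, the guarantee is within a factor $1+\varepsilon$ of the ratio $r^{\alpha-1}$ that [13] obtains when the mapping and the order of the tasks are given.

## 5 Conclusions

For a fixed number of cores and weights of bounded relative variance, the constant $2$ in the guarantees of [13] can be replaced by $\frac32-\frac1{2m}+\varepsilon$, both in the ratio and in the speed assumption. For equal weights it can be replaced by $1+\varepsilon$.

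The bound on the variance is used only to reduce to task lengths of bounded ratio. We do not know whether the base $3/2$ can be reached for arbitrary weights, or whether it is the best possible for bounded variance. It also remains open whether a comparable guarantee can be obtained quickly enough for use at run time.
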